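# Exact Wasserstein GANs: a Sharp Lower Bound for Smooth Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical rate of the Wasserstein GAN in its original form, in which the generator minimizes the 1-Wasserstein distance to the empirical measure. When the data come from a smooth generator $[0,1]^d\to\mathbb R^D$, the known risk bound for this estimator is $n^{-1/d}$, whereas the minimax rate approaches $n^{-1/2}$ as the smoothness grows. We show that no sharper analysis can close this gap: for all $D>d\ge3$ and every degree of smoothness, the worst-case risk is of exact order $n^{-1/d}$. There is also one fixed $C^\infty$ generator at which the error is almost surely at least $n^{-1/d-o(1)}$. For sufficiently smooth generator classes, even the uniform law on a flat torus is learned no faster than $n^{-2/d}$. Finally, the worst-case rate remains $n^{-1/d}$ for wavelet Besov critics of every smoothness $1\le\alpha<d/2$. The proofs construct smooth distributions that fit the sample better than the distribution that generated it.

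## 1 Introduction

A generative adversarial network represents a distribution as the image $g_\#U$ of a simple latent law under a generator $g$. The Wasserstein GAN of Arjovsky et al. (2017) trains $g$ against all 1-Lipschitz critics. When this game is solved exactly, the result is

$$
\hat g\in\operatorname*{arg\,min}_{g\in\mathcal G}\ W(g_\#U,\mu_n),\tag{1}
$$

where $\mu_n$ is the empirical measure and $W$ is the 1-Wasserstein distance. This is also the minimum Kantorovich distance estimator of Bassetti et al. (2006).

**Smooth generators and the empirical measure.** Schreuder et al. (2021) studied (1) for smooth generators with latent dimension $d$. They obtained the risk bound $n^{-1/d}$, and more generally $n^{-\alpha/d}$ when both the critic and the loss have smoothness $\alpha<d/2$. These exponents ignore all smoothness of the generator beyond Lipschitz continuity, and the authors left open the effect of additional smoothness.

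The bounds come from the triangle inequality and the slow convergence of $\mu_n$. That convergence gives no lower bound for $\hat g$, because projecting onto a smooth class can remove most of the noise.

**Minimax rates and modified estimators.** The relevant earlier results are the following.

(i) For $\beta$-smooth generators, the minimax Wasserstein rate is $n^{-\beta/(2\beta+d-2)}$ up to logarithms (Divol, 2022; Tang and Yang, 2023; Stéphanovitch et al., 2024).

(ii) Adversarial estimators exploit smoothness if the empirical measure is first regularized (Uppal et al., 2019; Liang, 2021), or if the critics are restricted (Chae, 2022; Stéphanovitch et al., 2024).

(iii) On regular manifolds, projecting the unregularized $\mu_n$ with a critic of smoothness $d/2$ is minimax optimal up to logarithms (Stéphanovitch, 2024).

(iv) Sample Wasserstein objectives generalize poorly and can have biased minimizers (Arora et al., 2017; Bellemare et al., 2017). In particular, Stanczuk et al. (2021) observed that minibatch transport costs favor geometric medians of the data.

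(v) For the quadratic cost, Gaussian data and linear generators, Feizi et al. (2020) found slow convergence, of type $n^{-2/d}$, with an unconstrained critic.

The last two items are the closest antecedents of our argument. To our knowledge, no earlier result determines whether smoothness improves the exponent $1/d$ for the estimator (1) itself.

**Comparison with Schreuder et al. (2021).** We complement their upper bounds with four results.

1. **The exact rate.** For every $\beta>1$, the worst-case risk of (1) is of order $n^{-1/d}$ (Theorem 1). It is therefore polynomially worse than minimax for all $D>d\ge3$.
2. **A fixed smooth target.** The exponent $1/d$ is attained at a single $C^\infty$ generator, for all large sample sizes (Theorem 2).
3. **Regular targets.** Curvature alone forces an error of order at least $n^{-2/d}$ (Theorem 3).
4. **Smoother critics.** For wavelet Besov critics with $1\le\alpha<d/2$, the worst-case risk is of order $n^{-\alpha/d}$ in the critic's metric and $n^{-1/d}$ in $W$ (Theorem 4).

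**Outline.** Section 2 fixes the model and recalls a faster estimator. Section 3 constructs the layered measures used in the lower bounds. Section 4 treats Lipschitz critics and Section 5 treats Besov critics. Section 6 lists the cases that remain open.

## 2 Generators and Minimum-Distance Estimators

Throughout, $D>d\ge3$, $U$ is uniform on $[0,1]^d$, and transport costs are Euclidean. We write $\sigma(f)=\int f\,d\sigma$ and $r=n^{-1/d}$. The observations $Y_1,\dots,Y_n$ are independent with law $\mu=g^*_\#U$. Positive constants $c,C$ may change between lines and never depend on $n$.

**Definition 1.** For $\beta\ge1$ and $L>0$, let $\mathcal H^\beta_L$ be the set of maps $[0,1]^d\to\mathbb R^D$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$.

**Definition 2.** Let $\mathsf d$ be a metric on probability measures. A generator $\hat g\in\mathcal G$ is a *$\rho$-minimizer* of $\mathsf d$ over $\mathcal G$ if $\hat\mu=\hat g_\#U$ satisfies

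$$
\mathsf d(\hat\mu,\mu_n)\le\inf_{g\in\mathcal G}\mathsf d(g_\#U,\mu_n)+\rho .
$$

We use Kantorovich–Rubinstein duality and the measurable selection of optimal couplings (Villani, 2009, Chapter 5). We also use three standard estimates (Dudley, 1969; Giné and Nickl, 2016).

- If $g^*$ is Lipschitz, then $\mathbb E\,W(\mu,\mu_n)\le C\operatorname{Lip}(g^*)\,r$.
- For $0<s\le1$, every subset of $\mathcal H^\beta_L$ has a uniform $s$-net of cardinality at most $\exp(Cs^{-d/\beta})$.
- If changing one observation changes a statistic by at most $B/n$, then it exceeds its mean by $s$ with probability at most $\exp(-2ns^2/B^2)$, and likewise for the lower tail. This is McDiarmid's inequality.

If $g^*\in\mathcal G$, every $\rho$-minimizer satisfies

$$
\mathsf d(\hat\mu,\mu)\le2\,\mathsf d(\mu,\mu_n)+\rho.\tag{2}
$$

For lower bounds we look for a *decoy*: a generator that fits the sample better than the true one.

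**Lemma 1 (Decoys).** *If $g'\in\mathcal G$, every $\rho$-minimizer satisfies*

$$
\mathsf d(\hat\mu,\mu)\ \ge\ \mathsf d(\mu,\mu_n)-\mathsf d(\hat\mu,\mu_n)\ \ge\ \mathsf d(\mu,\mu_n)-\mathsf d(g'_\#U,\mu_n)-\rho .
$$

*Proof.* Apply the triangle inequality and Definition 2. ∎

The next estimator follows Yatracos (1985), Chae (2022) and Stéphanovitch et al. (2024). We include a proof so that the comparison takes place in exactly our model.

**Proposition 1 (A Faster Estimator).** *For $\beta>1$, there is an estimator $\tilde\mu$ with*

$$
\sup_{g^*\in\mathcal H^\beta_L}\mathbb E\,W(\tilde\mu,\mu)\le Cn^{-\beta/(2\beta+d-2)}.
$$

*Proof.* Take a uniform $s$-net of $\mathcal H^\beta_L$. For each pair of its generators, choose an optimal 1-Lipschitz critic vanishing at the origin, and call the resulting finite family $\mathcal F$. Let $\tilde\mu$ minimize $\max_{f\in\mathcal F}|(\nu-\mu_n)(f)|$ among the laws $\nu$ generated by the net. Comparing with a net element within $s$ of $g^*$ gives

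$$
W(\tilde\mu,\mu)\le3s+2\max_{f\in\mathcal F}|(\mu_n-\mu)(f)|.
$$

The functions $f\circ g^*$ are uniformly bounded and Lipschitz on $[0,1]^d$. Their entropy at resolution $t$ is thus at most $C\min\{t^{-d},s^{-d/\beta}\}$. Dudley's entropy integral bounds the expected maximum by $Cn^{-1/2}s^{(1-d/2)/\beta}$. Take $s=n^{-\beta/(2\beta+d-2)}$. ∎

This exponent exceeds $1/d$, since $(\beta-1)(d-2)>0$.

## 3 Layered Measures

A smooth generator can cover the same cube several times, at slightly different heights. We now make this construction explicit.

Fix $0<\varepsilon\le1/16$ and choose $C^\infty$ functions $T,\kappa,\omega:[0,1]\to[0,1]$ as follows.

- $T$ vanishes near $0$ and $1$, and pushes Lebesgue measure to a measure that equals Lebesgue measure on $(\varepsilon,1-\varepsilon)$. It is obtained by smoothing the tent $1-|2v-1|$ near its three corners.
- $\kappa(0)=0$ and $\kappa=1$ on $[\varepsilon,1]$.
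- $\omega$ has compact support in $(\varepsilon,1-\varepsilon)$ and equals $1$ on $[2\varepsilon,1-2\varepsilon]$.

Set

$$
h(u)=\big(T(u_1),\ \kappa(T(u_1))u_2,\ \dots,\ \kappa(T(u_1))u_d\big),\qquad \tau=h_\#U,
$$

and write $\omega(x)=\omega(x_1)$. The measure $\tau$ is supported in $[0,1]^d$ and equals Lebesgue measure on $(\varepsilon,1-\varepsilon)\times[0,1]^{d-1}$. In particular,

$$
\tau(B(x,s))\le Cs^d\qquad\text{whenever }\omega(x)>0,\ s>0.\tag{3}
$$

**Definition 3 (Layered Measure).** Let $m$ be a finitely supported probability measure on the unit ball of $\mathbb R^{D-d}$. We denote by $\mu[m]$ the law of $(X,\omega(X)Z)$, where $X\sim\tau$ and $Z\sim m$ are independent. Real-valued heights $Z$ are placed on the first axis of $\mathbb R^{D-d}$.

**Lemma 2 (Smooth Realization).** *The measure $\mu[\sum_iw_i\delta_{z_i}]$ has a $C^\infty$ generator that vanishes when $u_1$ is near $0$ or $1$. Its derivatives of each order are bounded independently of the heights $z_i$.*

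*Proof.* Divide $[0,1]$ into intervals of lengths $w_i$. When $u_1$ lies in the $i$th interval, rescale that coordinate to $[0,1]$ and apply $u\mapsto(h(u),\omega(h(u))z_i)$. Each piece vanishes near the endpoints of its interval, so the pieces join smoothly. ∎

Large codimension gives a simple picture of why a decoy exists.

**Example 1.** Take $\varepsilon=1/32$, $a=Ar$ and $D\ge d+k$. Let $\mu=\mu[m]$, with $m$ uniform on $ae_1,\dots,ae_k$. Collapsing all layers to height zero gives

$$
\mathbb E\,W(\mu[\delta_0],\mu_n)\le a+Cr .
$$

Consider a point of a layer with $x_1\in[2\varepsilon+2a,1-2\varepsilon-2a]$. Its distance to the sample is at least $\sqrt2a$, unless its own layer contains an observation within $2a$. By (3),

$$
\mathbb E\,W(\mu,\mu_n)\ge\sqrt2\,a\,\big(1-4\varepsilon-4a-CA^d/k\big).
$$

Choose $A$, then $k$, then $n$ large. The expected cost of the true distribution is then at least $1.2$ times that of the collapsed one. The same bounds hold for the $\ell_1$ transport cost, which corresponds to constraining each partial derivative of the critic separately.

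## 4 Results for Lipschitz Critics

### 4.1 Lowering One Layer

One extra coordinate already suffices. When many layers lie within the spacing of the sample, optimal transport must exchange mass between them. We show that some layer sends much more mass downward than upward, so that lowering it reduces the cost.

Fix $\varepsilon=1/16$. For $0<a\le1$, let $m^a$ be uniform on $\{ia/k:1\le i\le k\}$. Let $m^a_j$ be obtained by moving its $j$th atom to $(j-t)a/k$.

**Proposition 2 (A Smooth Decoy).** *There are $k,n_0\in\mathbb N$ and $t,c\in(0,1)$, depending only on $d$, with the following property. If $n\ge n_0$, $1/2\le na^d\le4$ and $\mu=\mu[m^a]$, then some $j\le k$ satisfies*

$$
\mathbb E\big[W(\mu,\mu_n)-W(\mu[m^a_j],\mu_n)\big]\ge ca .
$$

*Proof.* Put $\xi(x,i)=(x,ia\omega(x)/k)$. Write the observations as $\xi(X_l,I_l)$, where $X_l\sim\tau$ and the labels $I_l$ are independent and uniform on $\{1,\dots,k\}$.

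Given the labelled sample, lift an optimal coupling of $\mu$ and $\mu_n$ to labelled points, and draw a pair $(X,I),(X',I')$ from it. Then $(X,I)$ is independent of the sample, and the two labelled points have the same unconditional law. Set

$$
\Delta=|\xi(X,I)-\xi(X',I')|,\qquad w=\omega(X)^2 .
$$

**Step 1: bound the transport distances.** We may couple $\tau$ optimally with the points $X_l$ and ignore the labels. Heights differ by at most $a$, so

$$
\mathbb E\Delta=\mathbb E\,W(\mu,\mu_n)\le C_0a.\tag{4}
$$

Moreover, $\Delta\ge\min_l|X-X_l|$. By (3), $\mathbb P(w>0,\Delta\le s)\le C(s/a)^d$. Since $d\ge3$, integration gives

$$
\mathbb E[w/\Delta^2]\le C_1/a^2,\tag{5}
$$

where such ratios are set to zero when $w=0$. Neither $C_0$ nor $C_1$ depends on $k$.

**Step 2: show that the layers exchange mass.** Let $K=8C_0$. By (4), $\mathbb P(\Delta>Ka)\le1/8$. By (3),

$$
\mathbb P\big(w=1,\ \exists l:\ I_l=I,\ |X_l-X|\le Ka\big)\le CK^d/k .
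$$

Fix $k$ so that this is at most $1/8$. Since $\mathbb P(w=1)\ge3/4$, we obtain $\mathbb P(w=1,I\ne I')\ge1/2$. The weighted downward and upward flows

$$
p_j^-=\mathbb E[w;\ I=j,\ I'<j],\qquad p_j^+=\mathbb E[w;\ I=j,\ I'>j]
$$

therefore satisfy

$$
\sum_j(p_j^-+p_j^+)\ge1/2.\tag{6}
$$

**Step 3: use conservation of mass.** Equality of the two unconditional laws, the Lipschitz continuity of $\omega^2$, and (4) give

$$
\mathbb E[w;\ I>j]=\mathbb E[\omega(X')^2;\ I'>j]\ge\mathbb E[w;\ I'>j]-Ca .
$$

Cancelling the contribution of $\{I>j,\ I'>j\}$ yields

$$
p_j^+\le\mathbb E[w;\ I\le j<I']\le\sum_{i>j}p_i^-+Ca.\tag{7}
$$

For large $n$, (6) and (7) imply $\max_jp_j^-\ge1/(4k(k+1))$.

Fix $0<\delta\le1/(4k(k+1))$, to be chosen below, and put $\theta_i=\delta^{5^i}$. Let $j$ be the largest index with $p_j^-\ge\theta_j$. Every $i>j$ has $p_i^-\le\theta_j^5$. Thus, for large $n$,

$$
p_j^-\ge\theta_j,\qquad p_j^+\le2k\theta_j^5.\tag{8}
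$$

**Step 4: lower layer $j$.** When $I=j$, move $\xi(X,I)$ down by $ta\omega(X)/k$. This produces a coupling of $\mu[m_j^a]$ and $\mu_n$. Denote its transport distance by $\Delta'$.

On $\{I=j\}$, the original vertical displacement is

$$
V=\frac ak\big(j\omega(X)-I'\omega(X')\big)\ge\frac ak\,\omega(X)(j-I')-Ca\Delta,
$$

and

$$
\Delta'^2=\Delta^2-\frac{2ta}{k}\omega(X)V+\frac{t^2a^2}{k^2}w .
$$

By concavity of the square root, on $\{I=j,\ w>0\}$ we have

$$
\Delta-\Delta'\ge\frac{ta^2}{k^2}\,\frac w\Delta\Big(j-I'-\frac t2\Big)-Ca^2 .
$$

Elsewhere $\Delta'=\Delta$. Cauchy–Schwarz, (4) and (5) give

$$
\mathbb E\Big[\frac w\Delta;\,I=j>I'\Big]\ge\frac{(p_j^-)^2}{C_0a},\qquad
\mathbb E\Big[\frac w\Delta;\,I=j<I'\Big]\le\frac{\sqrt{C_1p_j^+}}a,\qquad
\mathbb E\frac w\Delta\le\frac{\sqrt{C_1}}a .
$$

Combining these bounds with (8),

$$
\mathbb E[\Delta-\Delta']\ge\frac{ta}{k^2}\Big(\frac{\theta_j^2}{C_0}-k\sqrt{2kC_1}\,\theta_j^{5/2}-\frac{t\sqrt{C_1}}2\Big)-Ca^2 .
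$$

Choose $\delta$ so that $k\sqrt{2kC_1\delta}\le1/(4C_0)$, and then $t$ so that $t\sqrt{C_1}\le\theta_k^2/(2C_0)$. The bracket is then at least $\theta_k^2/(2C_0)$. Since $a\to0$ as $n\to\infty$, the claim follows. ∎

### 4.2 Main Lower Bound

**Theorem 1 (Exact Rate).** *Let $\beta>1$ and $L>0$. There is $c>0$ such that, for every large $n$, there are $C^\infty$ generators $g^*,g'\in\mathcal H^\beta_L$ with the following property. With probability at least $1-\exp(-cn^{1-2/d})$, every $cn^{-1/d}$-minimizer of $W$ over any class containing $g'$ satisfies*

$$
W(\hat\mu,\mu)\ge cn^{-1/d}.
$$

*Consequently, every estimator selecting such a minimizer over $\mathcal H^\beta_L$ has*

$$
\sup_{g^*\in\mathcal H^\beta_L}\mathbb E\,W(\hat\mu,\mu)\asymp n^{-1/d}.
$$

*Proof.* Apply Proposition 2 with $a=r$, and realize both measures by Lemma 2. Multiplying the generators by a small constant, independent of $n$, places them in $\mathcal H^\beta_L$. All transport distances are multiplied by the same constant.

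The statistic $W(\mu,\mu_n)-W(g'_\#U,\mu_n)$ has mean at least $cr$, and one observation changes it by at most $C/n$. McDiarmid's inequality and Lemma 1 prove the lower bound. The upper bound is (2). ∎

**Remark 1 (Approximate Implementations).** The tolerance in Theorem 1 absorbs any perturbation of the objective by a sufficiently small multiple of $r$. The lower bound therefore applies to neural critics that approximate the Lipschitz ball to this accuracy. It also applies to generator classes that approximate $g'$ to this accuracy. The class need not be large: the two-element class $\{g^*,g'\}$ is covered.

### 4.3 A Fixed Smooth Target

The target in Theorem 1 depends on $n$. We remove this dependence by placing small copies of it along a segment, one for each dyadic range of sample sizes.

**Theorem 2 (Fixed Target).** *There is a $C^\infty$ generator $g^*$ with the following property. For every $\beta>1$ and all $L\ge L_0(\beta)$, we have $g^*\in\mathcal H^\beta_L$, and almost surely, for all large $n$, every minimizer of $W$ over $\mathcal H^\beta_L$ satisfies*

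$$
W(\hat\mu,\mu)\ge n^{-1/d}\exp\big(-C\sqrt{\log n}\big).
$$

At the same target, Proposition 1 gives risk $O(n^{-1/2+\eta})$ for every $\eta>0$.

*Proof.* **Step 1: construct the generator.** Let $g^a$ and $g^a_j$ be the generators of $\mu[m^a]$ and $\mu[m^a_j]$ from Lemma 2. Their ranges lie in the ball of radius $R=\sqrt d+1$. For $\ell\ge1$, set

$$
J_\ell=\Big[\frac1{2\ell+1},\frac1{2\ell}\Big],\quad w_\ell=|J_\ell|,\quad
b_\ell=e^{-\sqrt\ell},\quad s_\ell=\frac{c\,b_\ell}{\ell},\quad
a_\ell=\min\{1,(2^\ell w_\ell)^{-1/d}\}.
$$

For small $c$,

$$
|b_\ell-b_{\ell'}|\ge2R(s_\ell+s_{\ell'})\qquad(\ell\ne\ell').\tag{9}
$$

Define $b:[0,1]\to[0,1]$ by $b(0)=0$, $b=b_\ell$ on $J_\ell$, and $b=b_1$ on $[1/2,1]$. Across the remaining gaps, interpolate by rescaled copies of a smooth step. Put

$$
g^*(u)=b(u_1)e_1+\sum_\ell\mathbf 1_{J_\ell}(u_1)\,s_\ell\,
g^{a_\ell}\Big(\frac{u_1-\min J_\ell}{w_\ell},u_2,\dots,u_d\Big).
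$$

On $J_\ell$ and its adjacent gaps, the derivatives of order $p$ are $O(\ell^{2p}e^{-\sqrt\ell})$. They vanish faster than every power of $u_1$ as $u_1\to0$, so $g^*$ is $C^\infty$.

Let $\nu_{\ell,j}$ be the law obtained by replacing $g^{a_\ell}$ with $g^{a_\ell}_j$ in the $\ell$th summand only. The derivative bounds are uniform in $\ell$ and $j$. Hence all these generators belong to $\mathcal H^\beta_L$ when $L\ge L_0(\beta)$.

**Step 2: separate the components.** For signed measures, write

$$
\|\sigma\|=\sup\{\sigma(f):\operatorname{Lip}(f)\le1,\ f(0)=0\}.
$$

Suppose that each $\sigma_\ell$ has mass zero and is supported in $B(b_\ell e_1,Rs_\ell)$, and that their total variations are summable. Then

$$
\Big\|\sum_\ell\sigma_\ell\Big\|=\sum_\ell\|\sigma_\ell\|.\tag{10}
$$

Indeed, normalize an optimal critic on each ball to vanish at its center. By (9), these critics form a 1-Lipschitz function on the union of the balls, which extends to $\mathbb R^D$.

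Let $P_\ell$ be the law of $g^*(u)$ conditional on $u_1\in J_\ell$. Let $n_\ell$ be the number of observations whose latent point satisfies this condition, and let $\hat P_\ell$ be their empirical law. Then

$$
\mu-\mu_n=\sum_\ell\frac{n_\ell}n(P_\ell-\hat P_\ell)
+\sum_\ell\Big(w_\ell-\frac{n_\ell}n\Big)P_\ell+\sigma_0,\tag{11}
$$

where $\sigma_0$ comes from latent points with $u_1\notin\bigcup_\ell J_\ell$.

The norm of the second sum is at most $\sum_\ell|w_\ell-n_\ell/n|(b_\ell+Rs_\ell)$, whose mean is $O(n^{-1/2})$. The measure $\sigma_0$ is supported on $[0,1]e_1$, so

$$
\mathbb E\|\sigma_0\|\le\int_0^1\mathbb E\big|\sigma_0((s,1]e_1)\big|\,ds\le n^{-1/2}.
$$

The decomposition (11) and these bounds also hold for $\nu_{\ell,j}-\mu_n$, with $P_\ell$ replaced by its modified version $P_{\ell,j}$. Put

$$
\Phi=\max_{j\le k}\big[W(\mu,\mu_n)-W(\nu_{\ell,j},\mu_n)\big].
$$

By (10), all other components cancel, and

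$$
\mathbb E\Phi\ge\mathbb E\Big[\frac{n_\ell}n\max_{j\le k}\big(W(P_\ell,\hat P_\ell)-W(P_{\ell,j},\hat P_\ell)\big)\Big]-Cn^{-1/2}.
$$

**Step 3: select the component.** Choose $\ell$ with $2^\ell\le n<2^{\ell+1}$. For large $n$, Chebyshev's inequality gives $nw_\ell/2\le n_\ell\le2nw_\ell$ outside an event of probability at most $4/(nw_\ell)=O(n^{-1/2})$. In that range, $1/2\le n_\ell a_\ell^d\le4$. Applying Proposition 2 conditionally on $n_\ell$ yields

$$
\mathbb E\Phi\ge c\,w_\ell s_\ell a_\ell-Cn^{-1/2}\ge2n^{-1/d}e^{-C\sqrt{\log n}}.
$$

By McDiarmid's inequality, the probabilities $\mathbb P(\Phi<\mathbb E\Phi-n^{-1/2}\log n)$ are summable. The Borel–Cantelli lemma and Lemma 1 finish the proof. ∎

### 4.4 Regular Targets

The previous targets have layers that approach each other. We next show that a fixed curved support already causes a bias.

**Theorem 3 (Curvature).** *Let $\mu$ be supported on the unit sphere of $\mathbb R^D$, with $\mu(B(x,s))\le C s^d$ for all $x$ and $s>0$. Let $\beta>2d/(d-1)$, and let $\mathcal G\subset\mathcal H^\beta_L$ be closed under multiplication by scalars in $[0,1]$. With probability tending to one, every minimizer of $W$ over $\mathcal G$ satisfies*

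$$
W(\hat\mu,\mu)\ge cn^{-2/d}.
$$

*Proof.* Let $\delta(x)=\big||x|-1\big|$ and $s=\theta r^2$, where $\theta\in(0,1)$ is a small constant. For $|y|=1$, define

$$
K(x,y)=\frac{\delta(x)+s}{|x-y|+s}\le1 .
$$

**Step 1: shrink the fitted generator.** Let $\gamma$ be an optimal coupling of $\hat\mu$ and $\mu_n$. For $x\ne y$ and $|y|=1$,

$$
\frac d{dt}\Big|_{t=0^+}|(1-t)x-y|=\frac{1-|x|^2}{2|x-y|}-\frac{|x-y|}2\le K(x,y)-\frac{|x-y|}2 .
$$

Here we used $(1-|x|^2)/2\le\delta(x)\le|x-y|$. The final bound also holds when $x=y$, since the derivative is then $1$.

The generator $(1-t)\hat g$ is admissible, so it cannot have smaller cost than $\hat g$. Dominated convergence gives

$$
\tfrac12W(\hat\mu,\mu_n)\le\int K\,d\gamma.\tag{12}
$$

**Step 2: control the short transport distances.** Put $e=\int\delta\,d\hat\mu$, so that $e\le W(\hat\mu,\mu)$. Pairs with $|x-y|>r$ contribute at most $(e+s)/r$ to (12).

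Take a uniform $s$-net of $\mathcal G$. For each of its elements, define

$$
H_g(y)=\min\Big\{1,\ n\int K(g(u),y)\,\mathbf 1_{\{|g(u)-y|\le2r\}}\,du\Big\}.
$$

Moving $x$ by at most $s$ changes $K(x,y)$ by a factor of at most $4$. The part of $\hat\mu$ transported to each observation has mass $1/n$. Hence, if $\|g-\hat g\|_\infty\le s$, pairs with $|x-y|\le r$ contribute at most $\frac4n\sum_iH_g(Y_i)$.

The assumption on $\mu$ gives $\int_{B(x,2r)}|x-y|^{-1}d\mu(y)\le Cr^{d-1}$. Consequently,

$$
\mathbb EH_g(Y_1)\le\frac Cr\int\big(\delta(g(u))+s\big)\,du .
$$

Since $0\le H_g\le1$, we have $\mathbb Ee^{H_g(Y_1)}\le e^{2\mathbb EH_g(Y_1)}$. Markov's inequality and a union bound show that, with probability tending to one, every net element satisfies

$$
\frac1n\sum_iH_g(Y_i)\le2\,\mathbb EH_g(Y_1)+\frac{Cs^{-d/\beta}}n .
$$

The last term is $o(r)$, because $\beta>2d/(d-1)$. Thus (12) becomes

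$$
W(\hat\mu,\mu_n)\le C(e+s)/r+o(r),\tag{13}
$$

with $C$ independent of $\theta$.

**Step 3: compare with the spacing of the sample.** For small $c$, the balls of radius $cr$ around the observations have total $\mu$-mass at most $1/2$. Hence $W(\mu,\mu_n)\ge c_0r$ for every sample. If $W(\hat\mu,\mu)\le\theta r^2$, then (13) and the triangle inequality give $c_0r\le2C\theta r+o(r)$. This is impossible for small $\theta$ and large $n$. ∎

**Remark 2.** For large $L$, Theorem 3 applies to $\mathcal G=\mathcal H^\beta_L$ and the flat torus $g^*(u)=d^{-1/2}(e^{2\pi iu_1},\dots,e^{2\pi iu_d})$. The lower bound is polynomially larger than the rate of Proposition 1 when $d\ge5$ and $\beta>(2d-4)/(d-4)$.

The exponent $2/d$ is optimal under the hypotheses of the theorem. To see this, take $\mathcal G=\{(1-t)g^*:0\le t\le1\}$ and put $W_0=W(\mu,\mu_n)$. For unit vectors,

$$
|(1-t)x-y|^2=t^2+(1-t)|x-y|^2 .
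$$

By Jensen's inequality, the objective at $t$ is at least $\sqrt{t^2+(1-t)W_0^2}$. Every minimizer therefore has error $t\le W_0^2$, which is $O(n^{-2/d})$ in probability.

## 5 Results for Besov Critics

We now ask whether smoother critics remove the bias. Fix $1\le\alpha<d/2$ and an integer $q>\alpha$. Let $\psi^0$ and $\psi^1$ be a compactly supported orthonormal Daubechies scaling function and wavelet of class $C^q$. For $j\ge0$, $k\in\mathbb Z^D$ and $e\in\{0,1\}^D$, with $e\ne0$ unless $j=0$, put

$$
\psi_\lambda(x)=\prod_{i=1}^D\psi^{e_i}(2^jx_i-k_i),\qquad\lambda=(j,k,e),\quad|\lambda|=j .
$$

**Definition 4.** The wavelet Besov distance is

$$
\mathsf d_\alpha(\mu,\nu)=\sum_{j\ge0}2^{-\alpha j}S_j(\mu-\nu),\qquad S_j(\sigma)=\sum_{|\lambda|=j}|\sigma(\psi_\lambda)| .
$$

Its critics form the unit ball of $B^\alpha_{\infty,\infty}$ in the wavelet norm, as in Uppal et al. (2019).

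### 5.1 Comparison with the Wasserstein Distance

We first record the standard estimates that we need.

**Lemma 3.** *For probability measures supported in a fixed ball,*

$$
S_j(\mu-\nu)\le C\min\{1,2^jW(\mu,\nu)\},\qquad W(\mu,\nu)\le C\,\mathsf d_\alpha(\mu,\nu)^{1/\alpha}.\tag{14}
$$

*If $g^*\in\mathcal H^\beta_L$, then*

$$
\mathbb E\,S_j(\mu-\mu_n)\le C\sqrt{2^{jd}/n},\qquad\mathbb E\,\mathsf d_\alpha(\mu,\mu_n)\le Cr^\alpha.\tag{15}
$$

*Proof.* The supports at each level have bounded overlap. Every sum $\sum_{|\lambda|=j}\pm\psi_\lambda$ is therefore bounded by $C$ and is $C2^j$-Lipschitz. This proves the first bound.

On the given ball, a 1-Lipschitz function vanishing at the origin has an expansion in the $\psi_\lambda$ with coefficients $O(2^{-|\lambda|})$. Duality gives $W\le C(2^{J(\alpha-1)}\mathsf d_\alpha+2^{-J})$ for every $J\ge0$. Optimizing $J$ proves the second bound.

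Only $O(2^{jd})$ supports at level $j$ meet the range of $g^*$, and $\sum_{|\lambda|=j}\mu(\psi_\lambda^2)\le C$. Cauchy–Schwarz proves the third bound. For the fourth, use the third when $2^{-j}\ge r$ and the first otherwise. ∎

### 5.2 Removing a Rare Layer

Here the decoy removes a sparsely sampled layer. To hide the change from coarse wavelets, we adjust the weights of the other layers so that the first moments of the height are preserved. Define

$$
m=\eta\delta_0+\frac{1-\eta}q\sum_{i=1}^q\delta_{ia},\qquad
m'=m-\eta\sum_{i=0}^q(-1)^i\binom qi\delta_{ia}.
$$

For small $\eta$, $m'$ is a probability measure with no atom at zero.

**Proposition 3 (A Besov Decoy).** *There are constants $\varepsilon,A,\eta,c>0$ such that the following holds for all large $n$. If $a=2^{-J}$ satisfies $A\le na^d<2^dA$, then $\mu=\mu[m]$ and $\nu=\mu[m']$ satisfy*

$$
\mathbb E\big[\mathsf d_\alpha(\mu,\mu_n)-\mathsf d_\alpha(\nu,\mu_n)\big]\ge cr^\alpha .
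$$

*Proof.* We will choose an integer $M$, then $\varepsilon$, then $A$, and set $\eta=A^{-2}$. In this proof, $C$ is independent of these choices and $C_M$ depends on them only through $M$. Write

$$
s_\lambda=(\mu-\nu)(\psi_\lambda),\qquad
D_\lambda=|(\mu-\mu_n)(\psi_\lambda)|-|(\nu-\mu_n)(\psi_\lambda)| .
$$

Then $|D_\lambda|\le|s_\lambda|$, and we must bound $\sum_\lambda2^{-\alpha|\lambda|}\mathbb ED_\lambda$ from below.

**Step 1: discard distant scales and boundary terms.** We have

$$
s_\lambda=\eta\int\sum_{i=0}^q(-1)^i\binom qi\psi_\lambda\big(x,ia\omega(x)\big)\,d\tau(x).
$$

The integrand is a finite difference of order $q$. For each $x$, the sum of its absolute values over $|\lambda|=j$ is at most $C\min\{1,2^{(j-J)q}\}$. The levels with $|j-J|>M$ therefore contribute in absolute value at most

$$
C\eta a^\alpha\big(2^{-\alpha M}+2^{-(q-\alpha)M}\big).\tag{16}
$$

Call $\lambda$ *interior* if $\big||\lambda|-J\big|\le M$ and the projection of its support to $\mathbb R^d$ lies in $Q=[2\varepsilon,1-2\varepsilon]\times[0,1]^{d-1}$. All other supports at these levels project to within $C2^Ma$ of $\mathbb R^d\setminus Q$. For large $n$, that region has $\tau$-mass at most $5\varepsilon$. These terms contribute in absolute value at most

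$$
C\varepsilon\eta a^\alpha.\tag{17}
$$

**Step 2: estimate an interior coefficient.** Fix an interior $\lambda$ of level $j$ and put $v=2^{-jd}$. Then $C_M^{-1}A\le nv\le C_MA$. For real heights $z$, factor $\psi_\lambda(x,z)=F(x)G(z)$, where

$$
\int F^2=v,\qquad\int|F|\le Cv,\qquad|F|,|G|\le C.
$$

Set $B=\max_{1\le i\le q}|G(ia)|$ and

$$
s'=\eta G(0)\int F,\qquad s''=s_\lambda-s',\qquad N=(\mu-\mu_n)\big(\psi_\lambda\mathbf 1_{\{z\ne0\}}\big).
$$

We have $|s'|\le C\eta v$ and $|s''|\le C\eta vB$.

The probability that an observation at height zero lies above the support of $F$ is at most $Cn\eta v\le C_M/A$. When there is no such observation, $D_\lambda=|N+s'|-|N-s''|$. Both sides of this equality are always bounded by $C\eta v$ in absolute value. Hence

$$
\mathbb ED_\lambda\ge\mathbb E\big[|N+s'|-|N-s''|\big]-C_M\eta v/A.\tag{18}
$$

If $B=0$, then $N=s''=0$, and the expectation on the right equals $|s'|$.

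If $B>0$, then $N$ is a centered average of independent, identically distributed variables. They are bounded by $CB$ and, for large $n$, have variance at least $cB^2v$. By the Berry–Esseen theorem, the distribution function of $N$ is within $C/\sqrt{nv}$ of that of a centered Gaussian with the same variance. Since $|s''|/\sqrt{\operatorname{Var}N}\le C\eta\sqrt{nv}$, we obtain

$$
\big|\mathbb E\operatorname{sgn}(N-s'')\big|\le C/\sqrt{nv}+C\eta\sqrt{nv}\le C_MA^{-1/2}.
$$

Convexity gives $|N+s'|-|N-s''|\ge s_\lambda\operatorname{sgn}(N-s'')$. In both cases, (18) therefore yields

$$
\mathbb ED_\lambda\ge|s'|\,\mathbf 1_{\{B=0\}}-C_M\eta vA^{-1/2}.
$$

At each level, only $O(1/v)$ interior supports meet a layer, and the others have $D_\lambda=0$. The error terms thus contribute at most

$$
C_M\eta a^\alpha A^{-1/2}.\tag{19}
$$

**Step 3: collect the gain.** The wavelet $\psi^1$ is nonzero at some integer. Otherwise all one-dimensional wavelets would vanish at $0$. Uniform convergence of wavelet expansions on $C_c(\mathbb R)$ would then make evaluation at $0$ continuous in $L^2$, which is false. The function $\psi^0$ has integral $1$ and is also nonzero at some integer, since its integer translates sum to $1$.

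Choose a constant $j_1$ such that $2^{j_1}$ exceeds the diameter of the support of $\psi^1$, and take $M\ge j_1$. At level $J+j_1$, use $\psi^1$ in coordinate $d+1$ and $\psi^0$ in all other coordinates. Fix the last $D-d$ translations so that $G(0)\ne0$. Then $B=0$ and $|s'|\ge c\eta v$.

For large $n$, at least $1/(2v)$ of these wavelets are interior. Their total gain is at least $c_1\eta a^\alpha$, where $c_1$ is independent of $M,\varepsilon,A$. Choose these three parameters in order, so that each of (16), (17) and (19) is at most $c_1\eta a^\alpha/4$. Since $a\asymp r$, the claim follows. ∎

### 5.3 The Exact Rate

**Theorem 4 (Smoother Critics).** *Let $1\le\alpha<d/2$ and $\beta>1$. For every sufficiently large $L$, there is $c>0$ such that every estimator selecting a $cn^{-\alpha/d}$-minimizer of $\mathsf d_\alpha$ over $\mathcal H^\beta_L$ satisfies*

$$
\sup_{g^*\in\mathcal H^\beta_L}\mathbb E\,\mathsf d_\alpha(\hat\mu,\mu)\asymp n^{-\alpha/d},\qquad
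\sup_{g^*\in\mathcal H^\beta_L}\mathbb E\,W(\hat\mu,\mu)\asymp n^{-1/d}.
$$

*Proof.* The upper bounds follow from (2), Lemma 3 and Jensen's inequality.

For the lower bounds, take $\mu$ and $\nu$ from Proposition 3. By Lemma 2, their generators lie in $\mathcal H^\beta_L$ once $L$ exceeds a constant independent of $n$. For a sufficiently small tolerance, Lemma 1 gives

$$
\mathbb E\,\mathsf d_\alpha(\hat\mu,\mu)\ge\mathbb E\big[\mathsf d_\alpha(\mu,\mu_n)-\mathsf d_\alpha(\hat\mu,\mu_n)\big]\ge c_2r^\alpha.\tag{20}
$$

It remains to pass to $W$. At every level,

$$
S_j(\mu-\mu_n)-S_j(\hat\mu-\mu_n)\le\min\{S_j(\mu-\mu_n),\ S_j(\hat\mu-\mu)\}.
$$

Fix $K>1$. Use (15) when $2^{-j}>Kr$, the bound $S_j\le C$ when $2^{-j}<r/K$, and the bound $S_j(\hat\mu-\mu)\le C2^jW(\hat\mu,\mu)$ in between. Then (20) implies

$$
c_2r^\alpha\le C\big(K^{\alpha-d/2}+K^{-\alpha}\big)r^\alpha+C_Kr^{\alpha-1}\,\mathbb E\,W(\hat\mu,\mu).
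$$

Since $\alpha<d/2$, a large constant $K$ makes the first term at most $c_2r^\alpha/2$. Hence $\mathbb E\,W(\hat\mu,\mu)\ge cr$. ∎

## 6 Discussion

For latent dimension $d\ge3$ and any positive codimension, the Wasserstein GAN has worst-case rate $n^{-1/d}$, however smooth its generators are. The reason is that the objective prefers a systematically displaced distribution to the true one. More accurate optimization therefore cannot remove the error. To reach the minimax rate one must change the objective, for instance by restricting the critics as in Proposition 1.

Three questions remain. The first concerns regular models. For manifolds with a fixed lower bound on their reach, Theorem 3 gives a lower bound of order $n^{-2/d}$, while the general upper bound is still $n^{-1/d}$. Our constructions also do not cover smooth full-dimensional densities.

The second concerns the norm on the critics. Equivalent norms can have different minimizers, so Theorem 4 does not automatically extend to Hölder balls defined through derivatives of order greater than one.

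The third concerns critics of smoothness $\alpha\ge d/2$. At that threshold, coarse sampling noise is no longer negligible in the last step of Theorem 4. Critics of smoothness $d/2$ are known to be nearly optimal on regular manifolds, and we do not know their exact rate for arbitrary smooth generators.
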